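# Negative Smoothing Makes Multinomial Parameter Updates Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with integer weights saves memory, but its convergence guarantees stop at a noise floor. We ask which smoothing constant in the multinomial update of Wilson, Zanasi and Constantinides makes this floor smallest. For $L$-smooth, $\ell$-strongly convex objectives the answer is a negative number, $-L\ell/(L+\ell)$. We compute the resulting floor for every condition number and every position of the minimiser relative to the grid. In high dimension it is optimal, constant included, among all methods that evaluate the objective at subexponentially many integer points, even those with latent real weights. For an integer minimiser the floor is zero up to condition number $3+2\sqrt2$, and then jumps to a positive multiple of the dimension.

## 1 Introduction

Low-precision training evaluates a model only at weights on a coarse grid. Some methods keep latent real weights and round them before each evaluation [2, 3]. Others store only the grid weights, usually by rounding each step stochastically [3, 4, 5]. The guarantees for both kinds contain an error term that survives as the learning rate tends to zero, known as the noise floor.

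Wilson, Zanasi and Constantinides [1] propose updates that are integer-valued by construction. Their zero-inflated multinomial (ZIM) update distributes unit moves among the coordinates with probabilities proportional to $|\partial_iF|+c$. The smoothing constant $c>0$ is there to keep these probabilities well defined. In this paper we treat it as a design parameter. Which $c$ gives the lowest floor, and how does that floor compare with what any other method could achieve?

We find that $c$ should be negative, with the probabilities clipped at zero. On strongly convex objectives, $c=-L\ell/(L+\ell)$ attains the best possible floor for the squared gradient norm. The comparison holds separately for every *rounding profile*, meaning the list of distances from the coordinates of the minimiser to the nearest integers. The competing method may know this profile and have unlimited memory. The multinomial update needs neither.

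The two closest works are by Xu et al. [6] and by Kim and Park [7]. The first studies updates that favour large gradient coordinates through a power law. On the unit grid in dimension $d$, it proves a floor of $L^2d/4$, which is tight in the worst case. Our floor never exceeds this value, and equals it only when every coordinate of the minimiser is a half-integer. The second shows that stochastic rounding can take exponential time to find an integer minimiser of a well-conditioned quadratic. We determine when a different update removes this obstacle on all strongly convex objectives, and when no method can. A sharp constant is also known for the excess loss of the straight-through method on one trained layer [8]. We know of no earlier exact floor, over all methods, in terms of the conditioning and the position of the minimiser.

Several of our ingredients are established. Thresholds that suppress weak signals appear in binary optimisers [9], and the squared distance to the minimiser is the usual potential for rounded updates [4, 5]. Our lower bound hides a random sign vector behind a symmetric function, as in [10], and uses smooth convex interpolation [11]. Exponential query bounds for nonsmooth integer convex optimisation are given in [12].

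The paper is organised as follows. Section 2 defines the floor and proves matching upper and lower bounds. Section 3 applies them to the multinomial update and shows that its constant is forced. Section 4 evaluates the floor.

## 2 Thresholded Updates and their Noise Floor

We work with exact gradients, as does the ZIM update of [1]. Unmarked norms are Euclidean.

**Assumption 1 (Objective).** The function $F:\mathbb R^d\to\mathbb R$ is $\ell$-strongly convex and has an $L$-Lipschitz gradient, where $0<\ell<L$. Its minimiser is $w^*$, and its rounding profile $e\in[0,\frac12]^d$ is given by $e_i=\operatorname{dist}(w_i^*,\mathbb Z)$.

Throughout, we write
$$\kappa=\frac L\ell,\qquad S=L+\ell,\qquad \tau=\frac{L\ell}{L+\ell},\qquad \bar e^{\,2}=\frac1d\sum_i e_i^2 .$$
Our lower bound applies to the following class.

**Definition 2 (Grid method).** A grid method chooses points $w_1,w_2,\ldots\in\mathbb Z^d$ and observes $F(w_k)$ and $\nabla F(w_k)$ at each. Every choice may depend on $L,\ell,e$, on all earlier observations and on a random seed. An integer output counts as one more point.

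This covers latent weights, momentum and error feedback, provided the model is evaluated on the grid. The upper bound uses a much smaller class.

**Assumption 3 (Thresholded update).** The iterates satisfy $w_1\in\mathbb Z^d$ and $w_{k+1}=w_k-\bar g_k$ with $\bar g_k\in\mathbb Z^d$. Put
$$h_k=\operatorname{sign}(\nabla F(w_k))\odot\big(|\nabla F(w_k)|-\tau\big)_+ .$$
For a learning rate $\alpha>0$, the expectation $\mathbb E_k$ given the past satisfies
$$\mathbb E_k[\bar g_k]=\alpha h_k,\qquad \mathbb E_k\|\bar g_k\|^2\le\alpha\|h_k\|_1+\alpha^2\|h_k\|^2 .$$

We now define the quantity at which the two bounds meet.

**Definition 4 (Floor and margin).** For $p\in[0,1]^d$ let
$$R(p)=\frac1d\sum_i\Big(\frac{p_i}4+(1-p_i)e_i^2\Big),\qquad Z(p)=\frac1d\sum_ip_i\Big(\frac12-e_i\Big)^2,$$
and let $D(p)=(L-\ell)^2R(p)-4L\ell Z(p)$. The *floor* per coordinate and the *margin* are
$$\Phi(e)=\sup_{p:\,D(p)>0}\frac14\Big(S\sqrt{R(p)}+\sqrt{D(p)}\Big)^2,\qquad m=\frac14\max_pD(p),$$
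with $\sup\emptyset=0$.

Informally, $p_i=1$ marks a coordinate in which a method cannot tell which of two neighbouring integers is closer to $w_i^*$. Taking $p=0$ and $p=\mathbf 1$, and using $R\le\frac14$, gives
$$\max\Big\{\frac{(L-\ell)^2\bar e^{\,2}}4,\ \frac{(L-\ell)^2-4L\ell}{16}\Big\}\le m\le\frac{(L-\ell)^2}{16}.$$
Note that $(L-\ell)^2>4L\ell$ exactly when $\kappa>3+2\sqrt2$. So $m>0$ unless $w^*$ is an integer vector and $\kappa\le3+2\sqrt2$. That case is treated in Proposition 12.

Both proofs use the following function of $G\ge0$ and $p$:
$$\begin{aligned}\Gamma(G,p)&=G-S\sqrt{GR}+L\ell(R+Z)\\&=\big(\sqrt G-\ell\sqrt R\big)\big(\sqrt G-L\sqrt R\big)+L\ell Z\\&=\big(\sqrt G-\tfrac S2\sqrt R\big)^2-\tfrac14D .\end{aligned}\tag{2.1}$$
It is jointly convex, because $R$ and $Z$ are affine in $p$ and the geometric mean is concave. The last line shows that $\Phi(e)=\sup\{G:\Gamma(G,p)<0\text{ for some }p\}$ and $\min\Gamma=-m$. Since $R\le\frac14$, we also have
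$$\Gamma(G,p)\ge G-\tfrac S2\sqrt G\ge\tfrac12G-\tfrac18S^2.\tag{2.2}$$

**Proposition 5 (Upper bound).** Under Assumptions 1 and 3, with $m>0$ and $\alpha\le1/(2S)$,
$$\mathbb E\Big[\frac1K\sum_{k=1}^K\|\nabla F(w_k)\|^2\Big]\le d\,\Phi(e)\Big(1+\frac{S\|w_1-w^*\|^2}{\alpha m\,dK}+\frac{\alpha S^3}{4m}\Big).$$

*Proof.* Put $v_k=w_k-w^*$ and $G_k=\|\nabla F(w_k)\|^2/d$. Let $p_k\in\{0,1\}^d$ indicate the support of $h_k$. By Assumption 3 and Proposition 13 (Appendix A),
$$\begin{aligned}\mathbb E_k\|v_{k+1}\|^2-\|v_k\|^2&\le-\alpha\big(2\langle h_k,v_k\rangle-\|h_k\|_1\big)+\alpha^2\|h_k\|^2\\&\le-\frac{2\alpha d}S\,\Gamma(G_k,p_k)+\alpha^2\|h_k\|^2.\end{aligned}\tag{2.3}$$
Here $\|h_k\|^2\le dG_k\le L^2\|v_k\|^2$, so all expectations are finite by induction.

Let $\bar G$ and $\bar p$ be the averages of $\mathbb EG_k$ and $\mathbb Ep_k$ over $k\le K$. Telescoping and applying Jensen's inequality,
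$$\Gamma(\bar G,\bar p)\le A+\frac{\alpha S}2\bar G,\qquad A=\frac{S\|v_1\|^2}{2\alpha dK}.$$
With (2.2) and $\alpha S\le\frac12$, this gives $\bar G\le4A+S^2/2$. Substituting back,
$$\Gamma(\bar G,\bar p)\le2A+\frac{\alpha S^3}4 .$$
Proposition 14(a) now gives the result. ∎

**Proposition 6 (Lower bound).** Fix $\ell$, $L$ and a profile $e$ with $m>0$. For every grid method, every $K$ and every $\varepsilon\in(0,1)$, there is an objective satisfying Assumption 1, with profile $e$ and $w^*\in[0,1]^d$, such that
$$\Pr\Big[\min_{k\le K}\|\nabla F(w_k)\|^2\ge(1-\varepsilon)\,d\,\Phi(e)\Big]\ge1-2K\exp\Big(-\frac{\varepsilon^2m^2d}{2L^4}\Big).$$

*Proof.* Put $\eta=\varepsilon m\le L^2/16$. If $d<L\ell/(2\eta)$, then $\eta^2d/(2L^4)<1/64$ and the claimed probability bound is negative. So assume $d\ge L\ell/(2\eta)$.

*Choosing the hidden coordinates.* Proposition 14(b) gives $(G,p)$ with $G\ge(1-\varepsilon)\Phi(e)$ and $\Gamma(G,p)\le-\eta$. By (2.1), we have $R(p)>0$ and $\gamma=\sqrt{G/R(p)}\in(\ell,L)$. With $B=(\gamma-\ell)(L-\gamma)$, the bound on $\Gamma$ reads $BR-L\ell Z\ge\eta$.

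Replace $p$ by a vertex of the polytope $\{p'\in[0,1]^d:R(p')=R(p)\}$ that minimises $Z$. Such a vertex has at most one fractional entry. Rounding that entry up does not decrease $R$, and increases $Z$ by at most $1/(4d)$. We obtain $p\in\{0,1\}^d$ with
$$\gamma^2R\ge(1-\varepsilon)\Phi(e),\qquad BR-L\ell Z\ge\eta/2 .$$

*The objectives.* Let $o_i=\frac12$ if $p_i=1$, and $o_i=e_i$ otherwise. For $\sigma\in\{\pm1\}^d$ let $z_i=\sigma_ip_i(\frac12-e_i)$. Then $o+z\in[0,1]^d$ has profile $e$, and $\|z\|^2=dZ$.

Every $w\in\mathbb Z^d$ has $\|w-o\|^2\ge dR$. The quadratic $F_0(w)=\frac\gamma2\|w-o\|^2$ therefore satisfies
$$\|\nabla F_0(w)\|^2\ge(1-\varepsilon)\,d\,\Phi(e)\qquad\text{for all }w\in\mathbb Z^d.\tag{2.4}$$
For $x=w-o$ with $w\in\mathbb Z^d$, the bounds $\|x\|^2\ge dR$ and $R\le\frac14$ also give
$$B\|x\|^2-L\ell\|z\|^2\ge\frac{\|x\|^2}R(BR-L\ell Z)\ge\eta\sqrt d\,\|x\| .$$
Apply Proposition 15 with $y=0$ and translate by $o$. Both coefficients of $\langle x,z\rangle$ in that proposition are at most $L^2$. We get an objective $F_\sigma$ with minimiser $o+z$, which has the same value and gradient as $F_0$ at every $w\in\mathbb Z^d$ satisfying
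$$|\langle w-o,z\rangle|\le\frac{\eta\sqrt d}{2L^2}\|w-o\|.\tag{2.5}$$

*Indistinguishability.* Run the method on $F_0$ and draw $\sigma$ uniformly, independently of the run. Since $|z_i|\le\frac12$, Hoeffding's inequality shows that each point of the run violates (2.5) with probability at most $2\exp(-\eta^2d/(2L^4))$. By a union bound and averaging, there is a fixed $\sigma$ for which the first $K$ points all satisfy (2.5) with the claimed probability.

On that event, the run on $F_\sigma$ with the same seed receives the same answers and visits the same points. The result follows from (2.4). ∎

When $m/L^2$ is bounded below, the two results determine the floor as $d$ grows. A thresholded update comes within a factor $1+\varepsilon$ of $d\,\Phi(e)$ after $O(1+\|w_1-w^*\|^2/(\varepsilon^2d))$ steps. Getting below $(1-\varepsilon)\,d\,\Phi(e)$ takes any grid method $\exp(\Omega(\varepsilon^2d))$ steps.

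The same is true for weights of bounded range, including binary weights, when the minimiser lies within that range. Clipping to an integer box containing $w^*$ can only decrease $\|v_{k+1}\|$, and the minimisers in Proposition 6 lie in $[0,1]^d$.

## 3 Example: Multinomial with Negative Smoothing

We now realise Assumption 3 with the update of [1]. For a probability vector $q$, a sample $x\sim\mathsf{ZIMultinomial}(n,r,q)$ records the counts from $n$ independent trials. Each trial selects coordinate $i$ with probability $rq_i$, and selects nothing with probability $1-r$.

**Definition 7 (ZIM update with real smoothing).** For $c\in\mathbb R$ and $g=\nabla F(w_k)$, let
$$\bar g_k=x\odot\operatorname{sign}(g),\qquad x\sim\mathsf{ZIMultinomial}(n,r,q),\qquad q_i=\frac{(|g_i|+c)_+}{\sum_j(|g_j|+c)_+}.$$
If the denominator vanishes, set $\bar g_k=0$.

For $c>0$ this is the original update. The floor $L(\sqrt dL+cd)$ derived for it in [1] uses the bound $\|\nabla F\|_1\le\sqrt dL$. That bound does not follow from smoothness, and we do not assume it.

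**Proposition 8.** Let $c=-\tau$. At each step with $h_k\ne0$, take any integer $n\ge\alpha\|h_k\|_1$ and put $r=\alpha\|h_k\|_1/n$. Then the ZIM update satisfies Assumption 3.

*Proof.* If $h_k=0$ then $\bar g_k=0$. Otherwise $q=|h_k|/\|h_k\|_1$, so $x_i$ is binomial with mean $\alpha|h_{k,i}|$. Its variance is at most its mean, which gives both moment conditions. ∎

Stochastic rounding of $\alpha h_k$ satisfies Assumption 3 for the same reason. In [1], however, $n$ and $r$ are constants. That version also reaches the floor.

**Proposition 9 (Fixed $n$ and $r$).** Let $c=-\tau$, $m>0$ and $0<\varepsilon\le1$. Fix $n,r$ with $0<nr\le\varepsilon m\sqrt d/S^2$. The number $T$ of updates until $\|\nabla F(w_k)\|^2\le(1+\varepsilon)\,d\,\Phi(e)$ satisfies
$$\mathbb ET\le\frac{S^2\|w_1-w^*\|^2}{nr\,\varepsilon m}.$$

*Proof.* Put $\eta=\varepsilon m\le S^2/16$, and consider a step before the target is reached. We omit the index $k$ on $G$, $p$ and $h$.

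Proposition 14(a) gives $\Gamma(G,p)>\eta$, so $h\ne0$ by Proposition 13. Moreover,
$$\Gamma(G,p)\ge\eta\sqrt G/S.$$
This is immediate if $\sqrt G\le S$, and follows from (2.2) otherwise.

By Proposition 8, inequality (2.3) holds at this step with $\alpha=nr/\|h\|_1$. We have
$$\alpha\|h\|^2\le nr\|h\|\le nr\sqrt{dG}\le\frac{\eta d\sqrt G}{S^2}.$$
Since $\|h\|_1\le d\sqrt G$, it follows that
$$\mathbb E_k\|v_{k+1}\|^2-\|v_k\|^2\le-\frac{\alpha\eta d\sqrt G}{S^2}\le-\frac{nr\eta}{S^2}.$$
Sum over the first $\min\{T,K\}$ updates, take expectations, and let $K\to\infty$. ∎

One might expect many response functions to do as well as $(t-\tau)_+$. In fact, optimality imposes a differential equation.

**Proposition 10 (The threshold is forced).** Let $\kappa>3+2\sqrt2$, let every $e_i$ equal $e_0\in[0,\frac12)$, and put $a=\sqrt{\Phi(e)}$. Let $\varphi\ge0$ be positive and continuously differentiable near $a$, with
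$$(a-\tau)\varphi'(a)\ne\varphi(a).$$
Consider either of the following rules.

1. The ZIM update with one trial, fixed $r$, and $q_i\propto\varphi(|\partial_iF|)$.
2. Independent unit moves against the gradient with probabilities $\min\{1,\varphi(|\partial_iF|)\}$, where $\varphi(a)<1$.

There are $\varepsilon,c_1,C>0$ such that, for every $d$, some objective with profile $e$ and some random $w_1\in\{0,1\}^d$ give
$$\Pr\Big[\min_{k\le K}\|\nabla F(w_k)\|^2\ge(1+\varepsilon)\,d\,\Phi(e)\Big]\ge1-CK\exp(-c_1d).$$

*Proof.* Take the objective and constants of Proposition 16 (Appendix B). First run the rule on the quadratic $\frac{\gamma'}2\|w-o\mathbf 1\|^2$. It stays in $\{0,1\}^d$, with weight $\varphi_0$ for a move from 0 to 1 and weight $\varphi_1$ for the reverse move.

Rule 2 preserves the product law $\Pi=\mathrm{Bernoulli}(\pi)^{\otimes d}$, where $\pi=\varphi_0/(\varphi_0+\varphi_1)$. Rule 1 is reversible for the law proportional to $\Pi(w)\sum_i\varphi_{w_i}$. The density of this law with respect to $\Pi$ is at most $\max\{\varphi_0/\varphi_1,\varphi_1/\varphi_0\}$.

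Start from the stationary law. By Hoeffding's inequality and a union bound, the fraction of ones stays within $\varepsilon_1$ of $\pi$ for $K$ steps, except with probability at most $CK\exp(-2\varepsilon_1^2d)$. On this event the run coincides with the run on $F$, and Proposition 16 bounds its gradients from below. ∎

For $\kappa>3+2\sqrt2$, it follows that $-\tau$ is the only smoothing constant for which the one-trial update is optimal at every profile. Indeed, $a\to L/2$ as $e_0\to\frac12$ by (4.1) below, so Proposition 10 excludes every other $c>-L/2$. If $c\le-L/2$, the update never leaves $w=\mathbf 1$ on $F(w)=\frac L4\|w\|^2$, where the squared gradient is $dL^2/4>d\,\Phi(0)$.

Proposition 10 also excludes small-step stochastic rounding, for which $\varphi(t)=\alpha t$. A power law $\varphi(t)\propto t^s$ can be optimal for at most one $e_0\in[0,\frac12)$.

## 4 Evaluation of the Floor

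We finish by evaluating $\Phi$. Its behaviour changes at $\kappa=3+2\sqrt2\approx5.83$.

**Proposition 11.**

(a) If $\kappa>3+2\sqrt2$, then with $\zeta=\frac1d\sum_i(1-2e_i)^2$,
$$\Phi(e)=\frac1{16}\Big(L+\ell+\sqrt{(L-\ell)^2-4L\ell\zeta}\Big)^2.\tag{4.1}$$

(b) If $\kappa<3+2\sqrt2$, then with $\beta=(L-\ell)/(2\sqrt{L\ell})<1$,
$$L^2\bar e^{\,2}\le\Phi(e)\le\frac{L^2\bar e^{\,2}}{(1-\beta)^2}.$$

*Proof.* For (a), note that $R$ is nondecreasing in each $p_i$. So is $D$, because
$$\frac{\partial D}{\partial p_i}=\frac1d\Big(\frac12-e_i\Big)\Big[(L-\ell)^2\Big(\frac12+e_i\Big)-4L\ell\Big(\frac12-e_i\Big)\Big]\ge0 .$$
The supremum is therefore attained at $p=\mathbf 1$, where $R=\frac14$ and $Z=\zeta/4$.

For (b), the lower bound is trivial if $e=0$, and otherwise comes from $p=0$. The triangle inequality in the Euclidean norm with weights $p_i/d$ and $(1-p_i)/d$ gives $\sqrt R\le\sqrt Z+\bar e$. If $D>0$ then $\sqrt Z<\beta\sqrt R$, so $\sqrt R\le\bar e/(1-\beta)$. Finally, $\frac12(S\sqrt R+\sqrt D)\le L\sqrt R$. ∎

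Every grid point has squared gradient at least $\ell^2d\,\bar e^{\,2}$. Below the threshold, the floor is thus within a dimension-free factor of the squared gradient at the best grid point. Above it, the floor exceeds $d(L+\ell)^2/16$ even when some grid point has zero gradient.

It remains to treat the case $m=0$, where $\Phi=0$.

**Proposition 12 (Exact convergence).** Suppose $w^*\in\mathbb Z^d$, and put $\lambda=1-S^2/(8L\ell)$.

(a) If $\kappa<3+2\sqrt2$, then $\lambda>0$, and every thresholded update with $\alpha=\lambda/S$ satisfies
$$\Pr[w_{K+1}\ne w^*]\le\Big(1-\frac{\lambda^2\ell^2}{S^2}\Big)^K\|w_1-w^*\|^2 .$$

(b) If $\kappa=3+2\sqrt2$, the ZIM update with $c=-\tau$ and $n=r=1$ satisfies
$$\Pr[w_{K+1}\ne w^*]\le\frac{5\|w_1-w^*\|^2}{\sqrt K}.$$

*Proof.* Here $Z=R$, and minimising (2.1) over $R$ gives $\Gamma(G,p)\ge\lambda G$. Put $X_k=\|v_k\|^2$, a nonnegative integer.

For (a), inequality (2.3) gives
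$$\mathbb E_kX_{k+1}-X_k\le-\frac{\lambda^2}{S^2}\|\nabla F(w_k)\|^2\le-\frac{\lambda^2\ell^2}{S^2}X_k .$$
Iterate and apply Markov's inequality.

For (b), we have $\lambda=0$. If $h_k=0$, then $p_k=0$ and $\Gamma=G_k$, so Proposition 13 forces $w_k=w^*$. At any other point exactly one coordinate moves, so $X_k$ changes by an odd integer. The mean change is $1-2\langle h_k,v_k\rangle/\|h_k\|_1$, which is at most zero by Proposition 13. Thus $X_k$ is a nonnegative supermartingale, and for any integer $M\ge1$,
$$\Pr[\sup_kX_k\ge M]\le X_1/M.$$

The function $\psi(x)=M^2-(M-x)_+^2$ is concave and nondecreasing. For $1\le x\le M-1$ and $|u|\ge1$ it satisfies $\psi(x+u)\le\psi(x)+\psi'(x)u-1$. So the expected number of steps before $X_k$ leaves $\{1,\ldots,M-1\}$ is at most $\psi(X_1)\le2MX_1$. Hence
$$\Pr[X_{K+1}\ne0]\le\frac{X_1}M+\frac{2MX_1}K .$$
Take $M=\lceil\sqrt K\rceil$. ∎

The table gives $\Phi(e)$ as a fraction of the worst-case value $L^2/4$.

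| $\kappa$ | Integer minimiser ($\zeta=1$) | Uniform fractional parts ($\zeta=1/3$) | Half-integer minimiser ($\zeta=0$) |
|---|---|---|---|
| 6 | 0.444 | 0.859 | 1 |
| 10 | 0.757 | 0.924 | 1 |
| 100 | 0.980 | 0.993 | 1 |

For large $\kappa$, an exactly representable minimiser gives almost no advantage to any grid method. For small $\kappa$, the choice of update can matter exponentially. Take noiseless least squares with an integer solution and $6d$ standard Gaussian samples. The condition number tends to $\big((\sqrt6+1)/(\sqrt6-1)\big)^2\approx5.66$ [13]. Proposition 12(a) then recovers the solution with high probability in $O(\log d)$ steps from any start at distance $O(\sqrt d)$. In the setting of [7], stochastic rounding takes $\exp(\Omega(d))$ steps on this problem.

The threshold also preserves the worst-case guarantee when convexity fails. Put $\nu=\frac12-\tau/L>0$. For $t\ge0$,
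$$(t-\tau)_+(t-L/2)\ge\nu(t^2-L^2/4).$$
For $t<\tau$ the right side is negative, and for $t\ge\tau$ the difference is $(1-\nu)(t-L/2)^2$. Smoothness and Assumption 3 therefore give
$$\mathbb E_kF(w_{k+1})-F(w_k)\le-\alpha\Big(\nu-\frac{\alpha L}2\Big)\|\nabla F(w_k)\|^2+\frac{\alpha\nu L^2d}4 .$$
For any $L$-smooth $F$ bounded below, telescoping and letting $\alpha\to0$ recovers the floor $L^2d/4$ of [6].

Our optimality results concern the gradient norm, and they assume exact gradients and a known value of $\tau$. The corresponding exact floors for the objective gap and for minibatch gradients are not determined here.

## References

[1] P. Wilson, F. Zanasi and G. Constantinides. Convergence for discrete parameter update schemes. arXiv:2512.04051, 2025.

[2] M. Courbariaux, Y. Bengio and J.-P. David. BinaryConnect: training deep neural networks with binary weights during propagations. NeurIPS, 2015.

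[3] H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein. Training quantized nets: a deeper understanding. NeurIPS, 2017.

[4] Z. Li and C. De Sa. Dimension-free bounds for low-precision training. NeurIPS, 2019.

[5] J. Ashbrock and A. M. Powell. Stochastic Markov gradient descent and training low-bit neural networks. arXiv:2008.11117, 2020.

[6] S.-A. Xu, H. Li, J. Ma and Y. Cui. Beyond shadow weights: quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.

[7] N. Kim and S. Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.

[8] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[9] K. Helwegen, J. Widdicombe, L. Geiger, Z. Liu, K.-T. Cheng and R. Nusselder. Latent weights do not exist: rethinking binarized neural network optimization. NeurIPS, 2019.

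[10] U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40, 2011.

[11] A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161, 2017.

[12] A. Basu, H. Jiang, P. Kerger and M. Molinaro. Information complexity of mixed-integer convex optimization. IPCO, 2023.

[13] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability* 21, 1993.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## A Lemmas for Section 2

The first lemma is where integrality and the value of $\tau$ enter the upper bound.

**Proposition 13.** Under Assumption 1, let $w\in\mathbb Z^d$, $v=w-w^*$, $g=\nabla F(w)$ and $h=\operatorname{sign}(g)\odot(|g|-\tau)_+$. Let $G=\|g\|^2/d$, and let $p\in\{0,1\}^d$ indicate the support of $h$. Then
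$$2\langle h,v\rangle-\|h\|_1\ge\frac{2d}S\,\Gamma(G,p).$$

*Proof.* The standard inequality for smooth strongly convex functions [14, Theorem 2.1.12], applied to $w$ and $w^*$, states that
$$\langle g,v\rangle\ge\frac{\|g\|^2}S+\tau\|v\|^2.$$
Hence
$$2\langle h,v\rangle-\|h\|_1\ge\frac2S\|g\|^2+\sum_iT_i,\qquad T_i=2\tau v_i^2-2(g_i-h_i)v_i-|h_i| .$$
Put $t=|v_i|$. Since $w_i$ is an integer, either $t=e_i$ or $t\ge1-e_i$.

If $p_i=1$, then $|g_i-h_i|=\tau$ and $|h_i|=|g_i|-\tau$. Therefore
$$T_i\ge2\tau\Big(t-\frac12\Big)^2+\frac\tau2-|g_i|\ge2\tau\Big[\Big(\frac12-e_i\Big)^2+\frac14\Big]-|g_i| .$$

If $p_i=0$, then $h_i=0$ and $|g_i|\le\tau$. Therefore
$$T_i\ge2\tau t^2-2|g_i|t\ge2\tau e_i^2-2|g_i|e_i .$$
For the last step, the difference is $2(t-e_i)\big(\tau(t+e_i)-|g_i|\big)$. It is nonnegative because $t=e_i$ or $t+e_i\ge1$.

Let $\rho_i=\frac12$ in the first case and $\rho_i=e_i$ in the second, so that $\|\rho\|^2=dR$. By Cauchy–Schwarz,
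$$\sum_iT_i\ge2\tau d(R+Z)-2\sum_i|g_i|\rho_i\ge2\tau d(R+Z)-2d\sqrt{GR}.$$
Adding $2dG/S$ and using $S\tau=L\ell$ gives the claim. ∎

The margin controls how the floor responds when the constraint on $\Gamma$ is perturbed.

**Proposition 14.** Suppose $m>0$.

(a) If $\varepsilon\ge0$ and $\Gamma(G,p)\le\varepsilon m$, then $G\le(1+\varepsilon)\Phi(e)$.

(b) For $\varepsilon\in(0,1)$, there is $(G,p)$ with $\Gamma(G,p)\le-\varepsilon m$ and $G\ge(1-\varepsilon)\Phi(e)$.

*Proof.* Choose $(G_0,p_0)$ with $\Gamma(G_0,p_0)=-m$.

For (a), let $t>\varepsilon$. By convexity, $\Gamma$ is negative at $\big((G,p)+t(G_0,p_0)\big)/(1+t)$. Hence $G/(1+t)\le\Phi(e)$, and we let $t\downarrow\varepsilon$.

For (b), compactness gives $p_1$ with $\Gamma(\Phi(e),p_1)\le0$. The point $(1-\varepsilon)(\Phi(e),p_1)+\varepsilon(G_0,p_0)$ has both properties. ∎

The last lemma moves the minimiser of a quadratic while leaving the function unchanged on a prescribed set. It uses the conjugation argument of [11], which we include because our set may be infinite.

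**Proposition 15.** Let $\gamma\in(\ell,L)$, $z\in\mathbb R^d$ and $y\in\mathbb R$. Put
$$N(x)=\tfrac12\big((\gamma-\ell)(L-\gamma)\|x\|^2-L\ell\|z\|^2\big).$$
There is an objective satisfying Assumption 1, with minimiser $z$, that agrees with $\frac\gamma2\|x\|^2$ in value and gradient at every $x$ satisfying
$$L(\gamma-\ell)\langle x,z\rangle-N(x)\le y\le\ell(L-\gamma)\langle x,z\rangle+N(x).\tag{A.1}$$

*Proof.* Put $M=L-\ell$ and $b=\gamma-\ell\in(0,M)$. Consider the family of triples $(x_j,g_j,f_j)$ consisting of
$$\Big(x,\ bx,\ \frac b2\|x\|^2\Big)\ \text{ for each $x$ satisfying (A.1)},\qquad\text{and}\qquad\Big(z,\ -\ell z,\ \frac yM-\frac\ell2\|z\|^2\Big).$$
We claim that every ordered pair of triples has
$$Q_{ij}:=f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac{\|g_i-g_j\|^2}{2M}\ge0 .$$
For two triples of the first kind, $Q_{ij}=\frac b2(1-b/M)\|x_i-x_j\|^2\ge0$. For mixed pairs, expanding gives
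$$MQ_{zx}=y+N(x)-L(\gamma-\ell)\langle x,z\rangle,\qquad MQ_{xz}=N(x)+\ell(L-\gamma)\langle x,z\rangle-y .$$
Both are nonnegative by (A.1).

Now define
$$\Psi(u)=\sup_j\Big(\langle x_j,u\rangle-f_j+\frac{\|u-g_j\|^2}{2M}\Big).$$
We have $\Psi(u)\ge\langle x_i,u\rangle-f_i$ for all $u$. Equality holds at $u=g_i$, because $Q_{ji}\ge0$ for every $j$. So $\Psi$ is proper, closed and $1/M$-strongly convex.

Its conjugate $\Psi^*$ is therefore convex with an $M$-Lipschitz gradient, and satisfies $\Psi^*(x_i)=f_i$ and $\nabla\Psi^*(x_i)=g_i$. The function $F=\Psi^*+\frac\ell2\|\cdot\|^2$ has all the required properties. ∎

## B Lemmas for Section 3

**Proposition 16.** Under the hypotheses of Proposition 10, there are $\gamma'\in(\ell,L)$, $o\in(0,1)$ and $\varepsilon,\varepsilon_1>0$, independent of $d$, with the following properties.

The numbers $\varphi_0=\varphi(\gamma'o)$ and $\varphi_1=\varphi(\gamma'(1-o))$ are positive, and are less than 1 if $\varphi(a)<1$. Put $\pi=\varphi_0/(\varphi_0+\varphi_1)$. For every $d$, there is an objective satisfying Assumption 1, with minimiser $e_0\mathbf 1$, such that
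$$\nabla F(w)=\gamma'(w-o\mathbf 1),\qquad\|\nabla F(w)\|^2\ge(1+\varepsilon)\,d\,\Phi(e)$$
at every $w\in\{0,1\}^d$ whose fraction of ones is within $\varepsilon_1$ of $\pi$.

*Proof.* Put $b=\frac12-e_0>0$ and $\gamma=2a$. By (4.1), $\gamma$ is independent of $d$, lies in $(\ell,L)$, and satisfies $(\gamma-\ell)(L-\gamma)=4L\ell b^2$.

Take $(\gamma',\delta)$ near $(\gamma,0)$ and set $o=\frac12+\delta$. The claims about $\varphi_0$ and $\varphi_1$ then hold by continuity. Let $z=(e_0-o)\mathbf 1$. If $w\in\{0,1\}^d$ has a fraction $s$ of ones and $x=w-o\mathbf 1$, then
$$\frac{\|x\|^2}d=\frac14+\delta^2-\delta(2s-1),\qquad\frac{\|z\|^2}d=(b+\delta)^2,\qquad\frac{\langle x,z\rangle}d=-(b+\delta)\Big(s-\frac12-\delta\Big).$$
With curvature $\gamma'$, the right side of (A.1) minus its left side equals $dW$, where
$$W=(\gamma'-\ell)(L-\gamma')\frac{\|x\|^2}d-L\ell(b+\delta)^2+S(\gamma'-2\tau)(b+\delta)\Big(s-\frac12-\delta\Big).$$

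Substitute $s=\pi$, a continuously differentiable function of $(\gamma',\delta)$. It equals $\frac12$ when $\delta=0$, and $\partial_\delta\pi=a\varphi'(a)/\varphi(a)$ at $(\gamma,0)$. At that point $W=0$ and
$$\partial_\delta W=-2L\ell b+2Sb(a-\tau)\Big(\frac{a\varphi'(a)}{\varphi(a)}-1\Big)=2Sab\Big(\frac{(a-\tau)\varphi'(a)}{\varphi(a)}-1\Big)\ne0 .$$

Choose $c_0>0$ with $c_0|\partial_{\gamma'}W|<|\partial_\delta W|$ at $(\gamma,0)$. Give $\delta$ the sign of $\partial_\delta W$, and put $\gamma'=\gamma+c_0|\delta|$. For small $|\delta|>0$ we have $W>0$, and also
$$\gamma'^2\frac{\|x\|^2}d=(\gamma+c_0|\delta|)^2\Big(\frac14+O(\delta^2)\Big)>\frac{\gamma^2}4=\Phi(e).$$

Fix such a $\delta$, and let $y$ be the midpoint of the two sides of (A.1) at $s=\pi$. After division by $d$, all these quantities are continuous in $s$ and independent of $d$. So there are $\varepsilon,\varepsilon_1>0$ such that (A.1) and $\gamma'^2\|x\|^2\ge(1+\varepsilon)\,d\,\Phi(e)$ both hold whenever $|s-\pi|\le\varepsilon_1$. Proposition 15, translated by $o\mathbf 1$, gives the objective. ∎
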